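\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{\bf\Large Generalization Error Bounds for Type II Perturbed SGD:\\
A Counterexample and Short Proofs of Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiong, Ding, Zuo and Li (2025) bound the generalization error of stochastic
gradient descent (SGD) for a bounded non-convex loss by a flatness term plus a
trajectory term of order $n^{-1}$, and deduce the rate $O(n^{-2/3})$. We show
that this theorem is false as stated, so it has no proof at full strength. For
the loss $-x\sin\theta$ and any batch size, $n$ steps with learning rate
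$1/(4\sqrt n)$ give a generalization error of at least $3/(32\sqrt n)$. The same
loss refutes the sub-Gaussian and clipped versions. We then prove what can be
retained. If the expansion of the updates is controlled, a short coupling
argument gives a bound with the same flatness term and the same factor $n^{-1}$.
It yields the original inequality under an explicit condition on the noise
variances, and uses no Kullback--Leibler divergence, Fokker--Planck equation or
logarithmic Sobolev inequality. Under the original hypotheses alone, we
determine the best possible trajectory term after $k\ge2$ steps up to a factor
$k/(k-1)$.
\end{abstract}

\noindent\textbf{Keywords:} Generalization error, Stochastic gradient descent,
Counterexample, Algorithmic stability, Non-convex loss

\section{Introduction}

Let $S=(X_1,\ldots,X_n)$ be an i.i.d.\ sample from a distribution $\mu$, and let
$f(x,\theta)$ be a measurable loss that is differentiable in $\theta\in\R^d$.
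The generalization error of a random parameter $W$, which may depend on $S$, is
\begin{equation}\label{eq:ge}
 ge(W)=\E\Big[f(X,W)-\frac1n\sum_{i=1}^n f(X_i,W)\Big],
\end{equation}
where $X\sim\mu$ is independent of $(S,W)$. This paper examines the bounds on
$|ge(W)|$ that \citet{xiong} state for the output of mini-batch SGD. We mark
their numbered statements with the prefix X. Their main result, for bounded
losses, is Theorem X3.

\subsection{Literature Review}

\citet{hardt} analyzed SGD by running it on two samples that differ in one
point, building on the notion of stability of \citet{bousquet}. We use two of
their ideas: a recursion for the distance between the runs, and the fact that
the runs agree until the differing point is drawn. Averaged forms of the
recursion appear in \citet{lei} and \citet{chatterjee}. The latter obtain a
weighted sum of step sizes of the kind that occurs in Theorem~\ref{th:bounded}.

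A second approach starts from the mutual information bound of \citet{xu}.
\citet{neu} applied it to SGD by adding Gaussian noise in the analysis only,
which splits the error into a trajectory term and a flatness term. \citet{wang}
and \citet{peng} refined this method. When the noise is really added to the
algorithm, bounds of order $n^{-1}$ are due to \citet{mou} and \citet{li}.
\citet{xiong} aim at this order for noise that is purely analytical and does not
accumulate. We know of no earlier counterexample to their bounds.

Two further ideas are borrowed. Gaussian smoothing makes a bounded function
Lipschitz; this is classical, and is used for example by \citet{salman}. SGD can
be made to store samples in its parameters; this underlies the universality
results of \citet{abbesandon} and \citet{abbe}, and Theorem~\ref{th:sharp} uses
a one-dimensional device of the same kind.

\subsection{Contributions and organization of the paper}

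We make three contributions. First, we disprove Theorem X3, and with it Theorems
X1--X7, using one analytic loss in one dimension (Theorem~\ref{th:counter}).
Second, we give short proofs of corrected bounds with the original flatness term
(Theorems~\ref{th:subg} and~\ref{th:bounded}). These proofs combine the standard
tools above, and the corrected statements necessarily differ from the original
ones. Third, we show that a further hypothesis is unavoidable, by finding what
the original hypotheses imply on their own (Theorem~\ref{th:sharp}).

Section 2 states these results, Section 3 treats clipped SGD, and Section 4
concludes. The proofs are in Section 5.

\section{Main Results}

\subsection{Updating Rules}

Fix an initial point $\theta_0$, a batch size $1\le b\le n$ and learning rates
$\eta_s>0$. The batches $M_1,M_2,\ldots$ are independent uniformly random
$b$-subsets of $\{1,\ldots,n\}$, independent of the data. Mini-batch SGD is
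\[
 \theta_s=G_s(\theta_{s-1}),\qquad
 G_s(\theta)=\theta-\eta_s g_{S,s}(\theta),\qquad
 g_{S,s}(\theta)=\frac1b\sum_{i\in M_s}\nabla f(X_i,\theta).
\]
The Type II perturbed iterate (\emph{T2pm-SGD}) of \citet{xiong} is
$\check\theta_s=\theta_s+\epsilon_s$, where $\epsilon_s\sim N(0,\sigma_s^2I_d)$
is independent of everything else. Let $S'$ be $S$ with $X_1$ replaced by an
independent copy $X_1'$. We write $\theta_s'$ for the run on $S'$ with the same
batches.

\subsection{$ge$ of \emph{T2pm-SGD} and a Counterexample}

Put $ge_k=ge(\theta_k)$. The flatness term defined in Section 2.2 of
\citet{xiong} is
\begin{equation}\label{eq:xi}
 \xi_k=ge(\theta_k)-ge(\theta_k+\epsilon_k).
\end{equation}
Their definition averages over a set $J$ of replaced indices, but by symmetry
its value does not depend on $J$.

Condition X2.1 says that $|f|\le c_0$. Condition X2.2, for $J=\{1\}$, says that
a certain conditional expectation of
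$\nabla f(X_1',\theta'_{s-1})-\E\nabla f(X_1,\theta'_{s-1})$ has norm at most
$c_1$. The conditioning will play no role here. Under these two conditions,
Theorem X3 asserts that
\begin{equation}\label{eq:claim}
 |ge_k|\le|\xi_k|+\frac{c_0c_1}{n}
 \sqrt{\sum_{s=1}^k\frac{2\delta_s\eta_s}{\sigma_s^2}},
 \qquad
 \delta_s=\int_0^{\eta_s}
 \exp\Big(-\frac{\eta_s^{1-\alpha_s}-u^{1-\alpha_s}}{2(1-\alpha_s)}\Big)du,
\end{equation}
where $\alpha_s\in(0,1)$. Note that $\delta_s\le\eta_s$.

\begin{theorem}\label{th:counter}
Let $d=1$, let $\mu$ be uniform on $\{-1,1\}$, and let
\[
 f(x,\theta)=-x\sin\theta,\qquad \theta_0=0,
\]
so that Conditions X2.1 and X2.2 hold with $c_0=1$ and $c_1=2$. Take any
$1\le b\le n\le k$ and $\sigma>0$, and set $\eta_s=\sqrt n/(4k)$ and
$\sigma_s=\sigma$ for all $s$. Then
\begin{equation}\label{eq:counter}
 ge_k\ge\frac{3}{32\sqrt n},\qquad \xi_k=\big(1-e^{-\sigma^2/2}\big)ge_k,
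\end{equation}
whereas the trajectory term in \eqref{eq:claim} is at most
$1/(\sigma\sqrt{2nk})$. Consequently, \eqref{eq:claim} fails whenever
$k\ge\max\{n,\,57e^{\sigma^2}/\sigma^2\}$.
\end{theorem}

For instance, \eqref{eq:claim} fails for $\sigma=1$ and $k=n=155$. It also fails
for the recommended noise level $\sigma=n^{-1/3}$ when $k=n\ge2\cdot10^5$. The
case $b=n$ is included, so the failure is not caused by a convention for
sampling batches.

\begin{remark}[The other theorems]\label{rem:others}
In dimension one, Theorem X5 is the same as Theorem X3. For $k=n$ we have
$\sum_s\delta_s\eta_s\le1/16$ and $|\partial_\theta^2f|\le1$. Theorem X4, in its
form with explicit dependence on $k$, then gives $ge_k=O(n^{-2/3})$, contrary to
\eqref{eq:counter}. Finally, the loss is $1$-sub-Gaussian and all conditional
variances of the batch gradient are at most $1$. The trajectory terms of
Theorems X1 and X2, with $J=\{1,\ldots,n\}$, are therefore at most
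\[
 \Big(\frac1n\sum_{s=1}^k\frac{\eta_s^2}{\sigma^2}\Big)^{1/2}
 =\frac1{4\sigma\sqrt k}.
\]
This tends to $0$ as $k\to\infty$, while by \eqref{eq:counter} the difference
$|ge_k|-|\xi_k|$ stays bounded away from $0$.
\end{remark}

\begin{remark}[Other readings of the statement]
Letting $k\to\infty$ also shows that no constant independent of $k$ repairs
\eqref{eq:claim}. In particular, it does not help to impose Condition X2.2 for
every $J$, since then $c_1=2n$ is admissible. Remark X2 offers a second formula
for the flatness term, namely
$2\E[f(X_1,\theta_k+\epsilon_k)-f(X_1,\theta_k)]$. In our example this equals
$2\xi_k$, which is below $0.8\,ge_k$ for $\sigma\le1$. Thus \eqref{eq:claim}
fails for large $k$ with that formula too.
\end{remark}

\begin{remark}[The step that fails]
The original proof uses the inequality
\[
 D_{KL}\big(P_{G_s(\theta'_{s-1})|S,S'}\,\|\,P_{G_s(\theta_{s-1})|S,S'}\big)
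 \le
 D_{KL}\big(P_{\check\theta'_{s-1}|S,S'}\,\|\,P_{\check\theta_{s-1}|S,S'}\big).
\]
It is derived by treating $\theta_{s-1}=\check\theta_{s-1}-\epsilon_{s-1}$ as a
convolution. However, $\epsilon_{s-1}$ is not independent of
$\check\theta_{s-1}$, and subtracting it removes the noise. In our example, take
$b=n$, $s=2$ and $X_1\ne X_1'$. Then $\theta_1\ne\theta_1'$ and $G_2$ is strictly
increasing. The left side compares two distinct point masses and is infinite,
while the right side is finite.
\end{remark}

\subsection{Upper Bound of $ge$ for Sub-Gaussian Loss}

Neither $ge_k$ nor $\xi_k$ depends on $\sigma_1,\ldots,\sigma_{k-1}$. The single
perturbation $\epsilon_k$ has to mask the effect of all $k$ steps, and these
effects can add up linearly. The corrected bounds take this into account.

\medskip
\noindent\textbf{Condition A.} For all $\theta\in\R^d$ and $t\in\R$,
$\E\exp\{t(f(X,\theta)-\E f(X,\theta))\}\le e^{R^2t^2/2}$.

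\medskip
\noindent This is Condition X1.1, with a misprinted minus sign in the exponent
removed.

\begin{theorem}\label{th:subg}
Assume Condition A, and suppose that the variances
$v_s=\E\|g_{S,s}(\theta_{s-1})-\E g_{S,s}(\theta_{s-1})\|^2$ are finite. Then
\begin{equation}\label{eq:subg}
 |ge_k|\le|\xi_k|+\sqrt{\frac{R^2d}{n}
 \log\bigg(1+\frac{\big(\sum_{s=1}^k\eta_s\sqrt{v_s}\big)^2}{d\sigma_k^2}\bigg)}.
\end{equation}
\end{theorem}

\begin{remark}
This is a routine variant of the bounds of \citet{neu} and \citet{wang}. In
Theorem~\ref{th:counter} with $b=n$ and $\sigma=1$ we have $v_s\le1/n$, so the
trajectory term in \eqref{eq:subg} is at most $1/(4\sqrt n)$. By
\eqref{eq:counter}, it is sharp in that example up to an absolute constant.
\end{remark}

\subsection{Upper Bound of $ge$ for Bounded Loss}

\noindent\textbf{Condition B1.} $|f(x,\theta)|\le c_0$ for all $x$ and $\theta$.

\smallskip
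\noindent\textbf{Condition B2.}
$\E\|\nabla f(X_1,\theta'_{s-1})-\nabla f(X_1',\theta'_{s-1})\|\le c_1$ for
$1\le s\le k$.

\smallskip
\noindent\textbf{Condition B3.} There are constants $\rho_s\ge0$ such that, for
$1\le s\le k$,
\[
 \E\|G_s(\theta_{s-1})-G_s(\theta'_{s-1})\|
 \le\rho_s\,\E\|\theta_{s-1}-\theta'_{s-1}\|.
\]

\begin{remark}\label{rem:cond}
Condition B1 is Condition X2.1. Condition B2 takes the place of Condition X2.2,
whose inner expectation we read from now on as an average over $X_1$. The two
conditions are not identical, but both follow from
\begin{equation}\label{eq:unif}
 \|\nabla f(x,\theta)-\nabla f(x',\theta)\|\le c_1
 \quad\text{for all }x,x',\theta,
\end{equation}
which Remark X6 also names as a stronger hypothesis. Condition B3 is the added
assumption. It holds with $\rho_s=1+\beta\eta_s$ if every $\nabla f(x,\cdot)$ is
$\beta$-Lipschitz.
\end{remark}

\begin{theorem}\label{th:bounded}
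Assume Conditions B1--B3, and put $\Pi_s=\prod_{t=s+1}^k\rho_t$, with $\Pi_k=1$.
Then
\begin{equation}\label{eq:bounded}
 |ge_k|\le|\xi_k|+\sqrt{\frac2\pi}\,\frac{c_0c_1}{n\sigma_k}
 \sum_{s=1}^k\eta_s\Pi_s.
\end{equation}
The same holds for $\epsilon_k\sim N(0,\Sigma_k)$ if $\sigma_k^2>0$ denotes the
smallest eigenvalue of $\Sigma_k$. Moreover, inequality \eqref{eq:claim} holds,
for every choice of the $\alpha_s$, provided that all $\eta_s\le1$ and
\begin{equation}\label{eq:noise}
 \sum_{s=1}^{k-1}\Pi_s^2\sigma_s^2\le\sigma_k^2.
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{eq:noise} asks the last perturbation to dominate the earlier
ones after these are propagated to time $k$. It is empty for $k=1$. If
$|\xi_k|=O(\sigma_k^2)$ and $\sum_s\eta_s\Pi_s=O(1)$, then \eqref{eq:bounded}
with $\sigma_k=n^{-1/3}$ gives the rate $O(n^{-2/3})$. For a globally Lipschitz
loss no smoothing is needed, and the argument of \citet{hardt} already gives
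$O(n^{-1})$ in this situation.
\end{remark}

It remains to see what is true without Condition B3. Let $q_k=1-(1-b/n)^k$ be
the probability that a given index is drawn during the first $k$ steps.

\begin{theorem}\label{th:sharp}
\emph{(a)} Under Condition B1, $|ge_k|\le2c_0q_k\le2c_0kb/n$.

\emph{(b)} Let $k\ge2$ and $1\le b\le n$, and let
$\eta_1,\ldots,\eta_k,\sigma_k,c_0,c_1,\gamma$ be any positive numbers. There
are a distribution $\mu$ on a finite set and a loss that is $C^\infty$ in
$\theta\in\R$ and satisfies Condition B1 and \eqref{eq:unif}, such that SGD
started at $0$ has
\[
 ge_k\ge2c_0q_{k-1}-\gamma,\qquad |\xi_k|\le\gamma.
\]
\end{theorem}

\begin{remark}
Fix $n,b,k,c_0,c_1$, the learning rates and the noise levels. Let $T^*$ be the
least number such that $|ge_k|\le|\xi_k|+T^*$ for every problem satisfying
Conditions X2.1 and X2.2. Since $q_k$ is concave in $k$ and $q_0=0$,
Theorem~\ref{th:sharp} gives
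\[
 2c_0q_{k-1}\le T^*\le2c_0q_k\le\frac{k}{k-1}\,2c_0q_{k-1}.
\]
So $T^*$ has order $c_0\min\{1,kb/n\}$ for $k\ge2$, however small $c_1$ and the
learning rates are. For two full-batch steps it equals the trivial bound $2c_0$.
As $\sigma_k$ is arbitrary, going back to the accumulated noise
$\sum_{s\le k}\epsilon_s$ would not repair \eqref{eq:claim} either.
\end{remark}

\section{Clipped SGD and Its Generalization Error Bounds}

Clipped SGD replaces $g_{S,s}$ by $\min\{1,A/\|g_{S,s}\|\}\,g_{S,s}$ in the
definition of $G_s$. With $A=1$, clipping never acts in
Theorem~\ref{th:counter}. The trajectory terms of Theorems X6 and X7 are then at
most $1/(4\sigma\sqrt k)$ and $b/(\sigma\sqrt{2nk})$, respectively. As in
Remark~\ref{rem:others}, both theorems fail for large $k$.

Our upper bounds carry over. Theorem~\ref{th:subg} holds with $v_s\le A^2$, and
Theorem~\ref{th:sharp}(a) is unchanged. Theorem~\ref{th:bounded} holds under
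Conditions B1 and B3 alone, with $2Ab$ in place of $c_1$. Indeed, at a common
parameter the clipped gradients for $S$ and $S'$ differ by at most
$2A\cdot\mathbf 1\{1\in M_s\}$. Hence the last term of \eqref{eq:step} below has
expected norm at most $2Ab\eta_s/n$.

\section{Conclusions}

The \emph{T2pm-SGD} bounds of \citet{xiong} fail already for an analytic loss
with bounded derivatives, a constant learning rate and a constant noise level.
Their flatness term can be kept if the contributions of the steps are added
linearly. The factor $n^{-1}$ can be kept, uniformly in the batch size, if the
expansion of the updates is also controlled. Without such control, the
worst-case error is essentially $2c_0$ times the fraction of the sample that SGD
has visited.

\section{Technical Details}

\subsection{A Lemma}

\begin{lemma}\label{lem:smooth}
Let $h:\R^d\to[-c_0,c_0]$ be measurable, and let $\epsilon\sim N(0,\Sigma)$ with
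$\Sigma\succeq\sigma^2I_d$. For all $u,v\in\R^d$,
\[
 |\E h(u+\epsilon)-\E h(v+\epsilon)|
 \le\sqrt{\frac2\pi}\,\frac{c_0}{\sigma}\,\|u-v\|.
\]
\end{lemma}

\begin{proof}
The left side is at most $c_0$ times the $L^1$ distance between the densities of
$N(u,\Sigma)$ and $N(v,\Sigma)$. Put
$a=\|\Sigma^{-1/2}(u-v)\|\le\|u-v\|/\sigma$, and let $p$ be the standard normal
density on $\R$. After an affine change of variables, that distance is
\[
 \int_\R|p(z-a/2)-p(z+a/2)|\,dz=2\int_{-a/2}^{a/2}p(z)\,dz\le a\sqrt{2/\pi}.
 \qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:counter}}

\begin{proof}
The two conditions hold because $|f|\le1$ and $|\partial_\theta f|\le1$. Write
$\eta=\sqrt n/(4k)$, so that
\[
 k\eta=\frac{\sqrt n}4,\qquad k\eta^2=\frac{n}{16k}\le\frac1{16}.
\]
Let $\bar X$ be the sample mean and $Y_s$ the mean of the $X_i$ with $i\in M_s$.
Then $|Y_s|\le1$, $\E[Y_s\mid S,M_1,\ldots,M_{s-1}]=\bar X$, and
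\[
 \theta_s=\theta_{s-1}+\eta Y_s\cos\theta_{s-1}.
\]
The population loss is identically zero, so $ge_k=\E[\bar X\sin\theta_k]$. The
identity $\E\sin(\theta+\epsilon_k)=e^{-\sigma^2/2}\sin\theta$ now gives the
formula for $\xi_k$.

To bound $ge_k$ from below, write
\[
 \theta_s=\eta\bar X\sum_{t=1}^s\cos\theta_{t-1}
 +\eta\sum_{t=1}^s(Y_t-\bar X)\cos\theta_{t-1}.
\]
Given $S$, the second sum is a martingale whose increments have variance at most
$1$. Hence, for $0\le s\le k$,
\[
 \E[\theta_s^2\mid S]\le2(k\eta)^2\bar X^2+2k\eta^2\le\frac{n\bar X^2+1}{8}.
\]
Since $\cos^2\theta\ge1-\theta^2$, $\E\bar X^2=1/n$ and $\E\bar X^4\le3/n^2$, it
follows that
\[
 \E[\bar X^2\cos^2\theta_s]\ge\frac1n-\frac{3+1}{8n}=\frac1{2n}.
\]
By Taylor's formula,
$\sin\theta_s-\sin\theta_{s-1}=\eta Y_s\cos^2\theta_{s-1}+r_s$ with
$|r_s|\le\eta^2/2$. Multiply by $\bar X$, take expectations and sum over $s$.
Using $\E|\bar X|\le n^{-1/2}$, we get
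\[
 ge_k\ge\eta\sum_{s=1}^k\E[\bar X^2\cos^2\theta_{s-1}]-\frac{k\eta^2}{2\sqrt n}
 \ge\frac1{8\sqrt n}-\frac1{32\sqrt n}=\frac3{32\sqrt n}.
\]

As $\delta_s\le\eta$, the trajectory term in \eqref{eq:claim} is at most
$2\sqrt{2k\eta^2}/(n\sigma)=1/(\sigma\sqrt{2nk})$. Therefore \eqref{eq:claim}
implies $\frac3{32}e^{-\sigma^2/2}\le1/(\sigma\sqrt{2k})$, that is,
\[
 k\le\frac{512}9\,\frac{e^{\sigma^2}}{\sigma^2}
 <57\,\frac{e^{\sigma^2}}{\sigma^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:subg}}

\begin{proof}
Theorem 1 of \citet{xu} states that, under Condition A, every $W$ satisfies
$|ge(W)|\le\sqrt{2R^2I(W;S)/n}$, where $I$ is mutual information. Take
$W=\theta_k+\epsilon_k$. By data processing, and because the isotropic Gaussian
maximizes entropy for a given total variance,
\[
 I(W;S)\le I(\theta_k+\epsilon_k;\theta_k)
 \le\frac d2\log\Big(1+\frac{\E\|\theta_k-\E\theta_k\|^2}{d\sigma_k^2}\Big).
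\]
Minkowski's inequality, applied to
$\theta_k=\theta_0-\sum_s\eta_sg_{S,s}(\theta_{s-1})$, gives
$(\E\|\theta_k-\E\theta_k\|^2)^{1/2}\le\sum_s\eta_s\sqrt{v_s}$. The result
follows from \eqref{eq:xi}.
\end{proof}

\subsection{Proof of Theorem \ref{th:bounded}}

\begin{proof}
Put $D_s=\E\|\theta_s-\theta_s'\|$. The pairs $(X_i,\theta_k)$ all have the same
law. Also, $\theta_k'$ has the law of $\theta_k$ and is independent of $X_1$.
Thus \eqref{eq:ge}, \eqref{eq:xi} and Lemma~\ref{lem:smooth}, applied given the
data and the batches, yield
\begin{equation}\label{eq:swap}
 |ge_k-\xi_k|
 =\big|\E[f(X_1,\theta_k'+\epsilon_k)-f(X_1,\theta_k+\epsilon_k)]\big|
 \le\sqrt{\frac2\pi}\,\frac{c_0}{\sigma_k}\,D_k.
\end{equation}
Next,
\begin{equation}\label{eq:step}
 \theta_s-\theta_s'=G_s(\theta_{s-1})-G_s(\theta'_{s-1})
 -\eta_s\big[g_{S,s}(\theta'_{s-1})-g_{S',s}(\theta'_{s-1})\big].
\end{equation}
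The bracket equals
$b^{-1}\mathbf 1\{1\in M_s\}
[\nabla f(X_1,\theta'_{s-1})-\nabla f(X_1',\theta'_{s-1})]$.
The event $\{1\in M_s\}$ has probability $b/n$ and is independent of
$(X_1,X_1',\theta'_{s-1})$. Conditions B2 and B3 therefore give
$D_s\le\rho_sD_{s-1}+c_1\eta_s/n$. Since $D_0=0$, we obtain
$D_k\le(c_1/n)\sum_s\eta_s\Pi_s$. Together with \eqref{eq:swap}, this proves
\eqref{eq:bounded}.

For the last assertion, let $0<u\le\eta_s\le1$. Then
\[
 \frac{\eta_s^{1-\alpha_s}-u^{1-\alpha_s}}{1-\alpha_s}
 =\int_u^{\eta_s}t^{-\alpha_s}dt\le\log\frac{\eta_s}u,
 \qquad\text{so}\qquad
 \delta_s\ge\int_0^{\eta_s}\sqrt{u/\eta_s}\,du=\frac23\eta_s.
\]
By \eqref{eq:noise}, $\sum_{s\le k}\Pi_s^2\sigma_s^2\le2\sigma_k^2$. The
Cauchy--Schwarz inequality and $\pi>3$ now give
\[
 \frac2{\pi\sigma_k^2}\Big(\sum_{s=1}^k\eta_s\Pi_s\Big)^2
 \le\frac4\pi\sum_{s=1}^k\frac{\eta_s^2}{\sigma_s^2}
 \le\sum_{s=1}^k\frac{2\delta_s\eta_s}{\sigma_s^2}.
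\]
Hence \eqref{eq:bounded} implies \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Theorem \ref{th:sharp}}

\begin{proof}
\emph{Part (a).} As in \eqref{eq:swap},
$ge_k=\E[f(X_1,\theta_k')-f(X_1,\theta_k)]$. The integrand is at most $2c_0$ in
absolute value, and it vanishes unless $1\in M_1\cup\cdots\cup M_k$. This event
has probability $q_k\le kb/n$.

\medskip
\noindent\emph{Part (b).} The first $k-1$ steps will record the observed data in
$\theta$. The last step will jump to a wide plateau on which exactly those data
have low loss.

\emph{Recording the data.} Let $\mu$ be uniform on $\{1,\ldots,N\}$, where
$N\ge2c_0n/\gamma$. Fix a smooth $\phi:\R\to[0,1]$ that equals $1$ on $[-1,1]$
and vanishes outside $(-2,2)$, and put $L=\sup|\phi'|$. Choose $a>0$ small and
$B\ge2$ large enough that
\[
 a\sum_{s=1}^k\eta_s<1,\quad 4a\le c_0,\quad a(1+2L)\le c_1,\quad
 \frac{2c_0L}B\le c_1,\quad 4c_0P(|\epsilon_k|>B-1)\le\gamma.
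\]
The field $K=\mathbb Q(\eta_1,\ldots,\eta_k)$ is countable, so we can choose
$a_1,\ldots,a_N\in(0,a)$ linearly independent over $K$. For $0\le s\le k$ define
\[
 z_s=\sum_{t=1}^s\frac{\eta_t}b\sum_{i\in M_t}a_{X_i}\in[0,1).
\]
Collecting terms gives $z_s=\sum_xw_xa_x$ with $w_x\in K$, and the value of
$z_s$ determines the coefficients $w_x$. They sum to $\eta_1+\cdots+\eta_s$, and
$w_x>0$ exactly when $x$ was observed in the first $s$ batches. So the value of
$z_s$ determines both $s$ and the set of observed values. In particular, the
finite sets $V_s$ of possible values of $z_s$ are pairwise disjoint. List
$V_{k-1}$ as $y_1,\ldots,y_m$, and let $U_j$ be the set of observed values
determined by $y_j$. Then $|U_j|\le n$.

\emph{The loss.} Put $t_j=4Bj$ and
\[
 h(\theta)=-\sum_{j=1}^m\frac{t_j}{\eta_k}\,(\theta-y_j)\,
 \phi\Big(\frac{\theta-y_j}r\Big).
\]
Take $r>0$ so small that the summands have disjoint supports contained in
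$(-1,1)\setminus(V_0\cup\cdots\cup V_{k-2})$ and that $|h|\le c_0/2$. Then
$h'=0$ on $V_0\cup\cdots\cup V_{k-2}$, and $h'(y_j)=-t_j/\eta_k$. Define
\[
 f(x,\theta)=h(\theta)-a_x\theta\phi(\theta)
 +c_0\sum_{j=1}^m\big(1-2\cdot\mathbf 1\{x\in U_j\}\big)\,
 \phi\Big(\frac{\theta-t_j}B\Big).
\]
The first two terms vanish outside $(-2,2)$, and the $j$th summand vanishes
outside $(t_j-2B,t_j+2B)$. These intervals are disjoint, so
$|f|\le\max\{c_0/2+2a,\,c_0\}=c_0$. Since $h$ does not depend on $x$, the left
side of \eqref{eq:unif} is at most $\max\{a(1+2L),\,2c_0L/B\}\le c_1$.

\emph{The output.} On $[0,1)$ we have $\partial_\theta f(x,\theta)=h'(\theta)-a_x$.
By induction, $\theta_s=z_s$ for $s\le k-1$. If $z_{k-1}=y_j$, the last step
gives $\theta_k=t_j+z_k$. Within distance $B-1$ of this point, $f(x,\cdot)$ is
constant, equal to $-c_0$ for $x\in U_j$ and to $c_0$ otherwise. It follows that
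\[
 |\xi_k|\le4c_0P(|\epsilon_k|>B-1)\le\gamma.
\]
The population loss at $\theta_k$ is at least $c_0(1-2n/N)$. Each training point
drawn in the first $k-1$ steps has loss $-c_0$, so the expected training loss is
at most $c_0(1-2q_{k-1})$. Subtracting,
\[
 ge_k\ge2c_0q_{k-1}-\frac{2c_0n}N\ge2c_0q_{k-1}-\gamma.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbe et al.(2021)]{abbe}
Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. (2021).
On the power of differentiable learning versus PAC and SQ learning.
arXiv:2108.04190.

\bibitem[Abbe and Sandon(2020)]{abbesandon}
Abbe, E. and Sandon, C. (2020).
Poly-time universality and limitations of deep learning. arXiv:2001.02992.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
Bousquet, O. and Elisseeff, A. (2002).
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2, 499--526.

\bibitem[Chatterjee and Zielinski(2022)]{chatterjee}
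Chatterjee, S. and Zielinski, P. (2022).
On the generalization mystery in deep learning. arXiv:2203.10036.

\bibitem[Hardt et al.(2016)]{hardt}
Hardt, M., Recht, B., and Singer, Y. (2016).
Train faster, generalize better: Stability of stochastic gradient descent.
\emph{ICML}. arXiv:1509.01240.

\bibitem[Lei and Ying(2020)]{lei}
Lei, Y. and Ying, Y. (2020).
Fine-grained analysis of stability and generalization for stochastic gradient
descent. \emph{ICML}. arXiv:2006.08157.

\bibitem[Li et al.(2020)]{li}
Li, J., Luo, X., and Qiao, M. (2020).
On generalization error bounds of noisy gradient methods for non-convex
learning. \emph{ICLR}. arXiv:1902.00621.

\bibitem[Mou et al.(2018)]{mou}
Mou, W., Wang, L., Zhai, X., and Zheng, K. (2018).
Generalization bounds of SGLD for non-convex learning: Two theoretical
viewpoints. \emph{COLT}, PMLR 75, 605--638.

\bibitem[Neu et al.(2021)]{neu}
Neu, G., Dziugaite, G. K., Haghifam, M., and Roy, D. M. (2021).
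Information-theoretic generalization bounds for stochastic gradient descent.
\emph{COLT}. arXiv:2102.00931.

\bibitem[Peng et al.(2025)]{peng}
Peng, Z., Zhang, J., Wang, Y., Qi, L., Shi, Y., and Gao, Y. (2025).
Leveraging flatness to improve information-theoretic generalization bounds for
SGD. \emph{ICLR}. arXiv:2601.01465.

\bibitem[Salman et al.(2019)]{salman}
Salman, H., Yang, G., Li, J., Zhang, P., Zhang, H., Razenshteyn, I., and
Bubeck, S. (2019).
Provably robust deep learning via adversarially trained smoothed classifiers.
\emph{NeurIPS}.

\bibitem[Wang and Mao(2022)]{wang}
Wang, Z. and Mao, Y. (2022).
On the generalization of models trained with SGD: Information-theoretic bounds
and implications. \emph{ICLR}. arXiv:2110.03128.

\bibitem[Xiong et al.(2025)]{xiong}
Xiong, W., Ding, J., Zuo, X., and Li, Q. (2025).
Tight generalization error bounds for stochastic gradient descent in non-convex
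learning. arXiv:2506.18645, June 2025.

\bibitem[Xu and Raginsky(2017)]{xu}
Xu, A. and Raginsky, M. (2017).
Information-theoretic analysis of generalization capability of learning
algorithms. \emph{NeurIPS}.

\end{thebibliography}

\end{document}
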